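# LIMITS OF PARTIAL ORTHOGONALISATION IN RAYLEIGH QUOTIENT ITERATIONS FOR THE EIGENVECTORS OF REAL SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nikpour, Hüper and Manton refine all eigenvectors of a symmetric matrix by alternating Rayleigh quotient steps with projections. We give obstructions to making their local convergence theorems global. For every symmetric matrix $A$ of order $n\ge5$ with distinct eigenvalues, we construct a sequence $A_k\to A$ along which their first algorithm loses an eigenvector permanently, from an open set of orthogonal initial matrices. The sequence is arbitrarily close to $A$ and converges doubly exponentially fast.

We also give lower bounds on the number of projections. If some pair of columns is never compared, as in their second algorithm, then an open set of orthogonal initial matrices fails for every constant matrix with distinct eigenvalues and $n\ge4$. For a rank one perturbation of the identity, even an adaptive choice of projections against the column just updated needs order $n^2$ of them.

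## 1. INTRODUCTION

For a symmetric matrix, the Rayleigh Quotient Iteration (RQI) converges to an eigenvector cubically and from almost every initial vector [2, 3]. When it is run on $n$ vectors at once, something has to keep them apart. Nikpour, Hüper and Manton [1] proposed two cheap substitutes for full orthogonalisation, with tracking as the intended application. After a column is updated, their first algorithm removes its direction from all other columns. Their second removes it from the next column only.

Both algorithms converge locally cubically when the eigenvalues are distinct. On the basis of simulations, [1] reports that the first also finds all eigenvectors from most initial conditions, and that the second does not. This raises two questions. Can the first algorithm be relied upon to recover an eigenvector that it has lost? How many projections does a global method need?

Theorem 2.1 answers the first question negatively in the tracking setting, for every simple spectrum with $n\ge5$. Along a suitably constructed sequence $A_k\to A$, all residuals tend to zero while all columns become orthogonal to one eigenvector. This cannot happen to a method which keeps its columns orthonormal. Theorems 2.2 and 3.1 address the second question. A fixed pattern needs at least $n(n-1)/2$ projections per sweep, for every simple spectrum with $n\ge4$. An adaptive pattern needs order $n^2$ projections in total for the covariance matrix of one signal in white noise.

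Open sets of failure for a single vector are known when the matrix is nonsymmetric [4]. We borrow from the symmetric single vector theory [2, 3, 5] the fact that the RQI jumps to an eigenvector when its shift meets the eigenvalue. Pairwise projections without RQI steps, on randomly chosen pairs, were studied by Steinerberger [6] and by Shah and Detherage [7]. There $n^2$ appears as the time scale of progress, and [7] measures progress by a determinant. Our adaptive lower bound uses a related potential. We know of no earlier lower bound or proof of failure for the algorithms of [1].

*Notation*: The $j$-th column of $X$ is $x^{(j)}$, the $k$-th coordinate of $x$ is $x_k$, and $e_1,\dots,e_n$ is the standard basis. Nonzero multiples of a column are identified. We write $P_u=I-uu^\top/\|u\|^2$ and $\rho(x)=x^\top Ax/\|x\|^2$. Open sets of initial matrices are open in the orthogonal group. Arithmetic is exact.

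## 2. ALGORITHMS

As in [1], we use the RQI in the form

$$\widehat r(x)=\operatorname{adj}\big(A-\rho(x)I\big)\,x, \tag{1}$$

followed by normalisation. It is continuous wherever it is nonzero. Two elementary facts will be needed.

- In the plane of two eigenvectors with different eigenvalues, $\widehat r$ maps the slope $t$ to $-t^3$.
- If $\rho(x)$ is a simple eigenvalue and $x$ is not orthogonal to its eigenvector, then $\widehat r(x)$ is that eigenvector.

**Algorithm 2.1** *Choose sets $S_i\subseteq\{1,\dots,n\}\setminus\{i\}$ and an orthogonal $X_0$. A sweep takes $X_k$ to $X_{k+1}$ by the following steps, for $i=1,\dots,n$.*

*(a) Replace $x^{(i)}$ by $\widehat r(x^{(i)})$.*

*(b) For each $j\in S_i$, replace $x^{(j)}$ by $P_{x^{(i)}}x^{(j)}$ and normalise it.*

The first algorithm of [1] takes every $S_i$ as large as possible. We call it *Algorithm F*. The second takes $S_i=\{i+1\}$ modulo $n$. We call it *Algorithm N*. In tracking, the sweep from $X_k$ to $X_{k+1}$ uses a matrix $A_k$, as in [1, Section 3].

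We first show that a single sweep of Algorithm F can lose an eigenvector.

**Lemma 2.1** *Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ have distinct eigenvalues, with $\lambda_1<\lambda_2<\lambda_3<\lambda_4$ and $\lambda_2-\lambda_1>\lambda_4-\lambda_3$. There is an orthogonal $X_0$ for which a sweep of Algorithm F is well defined and gives*

$$X_1=[e_1,e_1,e_2,e_3,e_5,\dots,e_n]. \tag{2}$$

PROOF. Take $x^{(j)}=e_j$ for $j\ge5$. These columns play no further part. For angles $\alpha,\theta,\phi$, put $d=\cos\alpha\,e_1-\sin\alpha\,e_3$ and $w=\cos\theta\,d-\sin\theta\,e_2$, and take

$$x^{(1)}=\sin\alpha\,e_1+\cos\alpha\,e_3,\qquad x^{(2)}=\sin\theta\,d+\cos\theta\,e_2,$$
$$x^{(3)}=\cos\phi\,w+\sin\phi\,e_4,\qquad x^{(4)}=\cos\phi\,e_4-\sin\phi\,w.$$

Step 1 produces $u=\cos\beta\,e_3-\sin\beta\,e_1$, where $\tan\beta=\tan^3\alpha$. Step 2 produces the unit vector $v=\widehat r(P_ux^{(2)})$. With $y=P_vP_uw$, the four columns are now

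$$P_vu,\qquad v,\qquad y+\tan\phi\,e_4,\qquad y-\cot\phi\,e_4,$$

and $u,v,y$ lie in the span of $e_1,e_2,e_3$.

Every $x\perp u$ satisfies $x_3=x_1\tan\beta$. Hence $v_3=mv_1\tan\beta$, where $m=(\lambda_1-\rho)/(\lambda_3-\rho)$ and $\rho$ is the shift in step 2.

Put $\tan\psi=\tan^3\theta$ and let $\alpha\downarrow0$. The following limits are uniform for $\theta$ in compact subsets of $(0,\pi/4)$. We have $\rho\to\lambda_1\sin^2\theta+\lambda_2\cos^2\theta$, so $m\to m_0\in(-\cot^2\theta,0)$. Furthermore,

$$v\to\cos\psi\,e_2-\sin\psi\,e_1,\qquad y\to\cos(\theta+\psi)(\cos\psi\,e_1+\sin\psi\,e_2),$$
$$\frac{y_3}{\tan\beta}\to\cos\theta-m_0\sin(\theta+\psi)\sin\psi>0,\qquad -\frac{(P_vu)_1}{\sin\beta}\to\cos^2\psi+m_0\sin^2\psi>0.$$

The last inequality holds because $m_0\tan^2\psi>-\tan^4\theta>-1$. Thus $y_1,y_2,y_3,v_1$ and $(P_vu)_1$ are nonzero for small $\alpha>0$.

We now arrange that

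$$(\lambda_2-\lambda_1)y_1^2-(\lambda_3-\lambda_2)y_3^2=(\lambda_4-\lambda_2)\tan^2\phi, \tag{3}$$
$$(\lambda_3-\lambda_1)y_1^2=(\lambda_4-\lambda_3)\cot^2\phi. \tag{4}$$

Since $y$ does not depend on $\phi$, it suffices to satisfy the product of these equations and then define $\phi$ by (4). In the limit $\alpha\downarrow0$ the product reads

$$\cos^4(\theta+\psi)\cos^4\psi=\frac{(\lambda_4-\lambda_2)(\lambda_4-\lambda_3)}{(\lambda_3-\lambda_1)(\lambda_2-\lambda_1)}. \tag{5}$$

The right side lies in $(0,1)$. The left side decreases strictly from $1$ to $0$ on $(0,\pi/4)$. The intermediate value theorem therefore gives a solution $\theta$ for every small $\alpha>0$.

By (3) the shift in step 3 is $\lambda_2$. This step produces $e_2$ and deletes the second coordinate of the other columns. By (4) the shift in step 4 is then $\lambda_3$. This step produces $e_3$ and deletes the third coordinate of the other columns. What remains of each of the first two columns is a nonzero multiple of $e_1$. □

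**Remark 2.1** *The stopping rule of [1] checks that each column is an eigenvector. By continuity, for every positive tolerance it accepts a matrix close to (2) on an open set of initial matrices. Suppose also that the two outer gaps are nearly equal and much smaller than $\lambda_3-\lambda_2$. Then (4) and (5) show that $\theta$ and $\phi$ are small, so $X_0$ is close to a matrix of eigenvectors. The neighbourhood in [1, Theorem 2.1] therefore cannot have a radius independent of $A$.*

One might expect further sweeps to repair (2). When two columns nearly coincide, the projection replaces one of them by the direction of their difference, and this magnifies the missing component. Our main result shows that vanishingly small changes of $A$ can defeat this mechanism for ever.

**Theorem 2.1** *Let $A=A^\top$ have distinct eigenvalues, let $n\ge5$ and let $0<\varepsilon<1$. There are symmetric matrices $A_k$, with the same eigenvalues as $A$ and with*

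$$\|A_k-A\|\le\varepsilon^{\,1.002^k}\qquad(k\ge0), \tag{6}$$

*and a unit eigenvector $q$ common to $A$ and all $A_k$, such that the following holds. For a nonempty open set of orthogonal $X_0$, Algorithm F applied to $A_0,A_1,\dots$ is well defined for all time, the residual of every column tends to zero, and $X_k^\top q\to0$.*

PROOF. Among five distinct eigenvalues there are four whose two outer gaps differ. Replacing $A$ by $-A$ does not change the algorithm. We may therefore assume that $A$ is as in Lemma 2.1.

We take $A_k=Q_kAQ_k^\top$ with $Q_0=I$, and express columns in the current eigenbasis. Setting $Q_{k+1}=Q_kR^\top$ multiplies all coordinate vectors by $R$. Let $G_{ab}(t)$ be the rotation through $t$ in the coordinates $a,b$. A column near a coordinate axis is scaled so that this coordinate, called *leading*, equals $1$.

*The invariant.* Let $(a,b,c)$ be a permutation of $(1,2,3)$. Say that $X$ has property $H(\delta;a,b,c)$ if the following conditions hold.

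- The leading indices of the columns are $a,a,b,c,5,\dots,n$.
- In columns 1 to 4, the nonleading coordinates among the first three have modulus at most $\delta^{20}$.
- Coordinates $4,\dots,n$ have modulus at most $\delta^{100}$ in column 1, and at most $\delta^{128}$ in columns 2, 3 and 4.
- In columns $5,\dots,n$, all nonleading coordinates have modulus at most $\delta^{100}$.

From such an $X$, apply $R=G_{bc}(\delta)G_{ab}(\delta^{16})$ and perform a sweep. Then apply $R=G_{ac}(\delta^4)$ and perform another. We claim that for all small $\delta$ the result has property $H(\delta^{1.005};c,a,b)$.

*Rules of calculation.* A quantity has *order* $\mu$ if it is $O(\delta^\mu)$. The order is *exact* if its modulus is also bounded below by a positive multiple of $\delta^\mu$. All constants depend only on $A$.

If $x$ has leading index $i$, then so does $\widehat r(x)$, and

$$\widehat r(x)_k=x_k\frac{\lambda_i-\rho(x)}{\lambda_k-\rho(x)}\quad(k\ne i),\qquad \rho(x)-\lambda_i=\sum_{k\neq i}\frac{(\lambda_k-\lambda_i)x_k^2}{\|x\|^2}. \tag{7}$$

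So if the smallest nonleading order is $\mu$, every nonleading order increases by $2\mu$. If $\mu$ occurs only once and is exact, then exact orders stay exact.

If $u$ has leading index $i$, we compute $x'=P_ux$ from

$$\kappa=\frac{u^\top x}{\|u\|^2},\qquad x_k'=x_k-\kappa u_k\quad(k\ne i),\qquad x_i'=-\sum_{k\ne i}u_kx_k'. \tag{8}$$

A column whose leading index differs from $i$ keeps that index. If $x$ also has leading index $i$, we speak of a *collision*, and then $\kappa=1+o(1)$. In each collision below, just one of the $x_k'$ with $k\ne i$ has the smallest order $\nu$, and this order is exact. Hence $x'\ne0$, that coordinate becomes leading, and rescaling lowers all orders by $\nu$.

*The two sweeps.* Each entry below lists the orders of coordinates $a,b,c$, followed by a common order for coordinates $4,\dots,n$. A zero marks the leading coordinate, bold type marks the exact orders that we need, and a star marks a collision. Each step follows from the previous row by applying (7) to the updated column and (8) to the others.

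| First sweep | Column 1 | Column 2 | Column 3 | Column 4 |
|---|---|---|---|---|
| rotation | 0, 16, 17; 100 | 0, **16**, **17**; 128 | 16, 0, **1**; 128 | 20, 1, 0; 128 |
| step 1 | 0, 48, 49; 132 | 48, 0, **1**; 112 ★ | 48, 0, **1**; 128 | 49, 1, 0; 128 |
| step 2 | 0, 50, 49; 132 | 50, 0, **3**; 114 | 47, **3**, 0; 113 ★ | 49, **3**, 0; 115 |
| step 3 | 0, 50, 53; 132 | 50, 0, **9**; 114 | 53, **9**, 0; 119 | 46, 0, 9; 112 ★ |
| step 4 | 0, 64, 53; 132 | 41, 27, 0; 105 ★ | 53, 27, 0; 119 | 64, 0, 27; 130 |

| Second sweep | Column 1 | Column 2 | Column 3 | Column 4 |
|---|---|---|---|---|
| rotation | 0, 64, **4**; 132 | 4, 27, 0; 105 | 4, 27, 0; 119 | 31, 0, 27; 130 |
| step 1 | 0, 72, **12**; 140 | **12**, 27, 0; 105 | **12**, 27, 0; 119 | 39, 0, 27; 130 |
| step 2 | 0, 63, **36**; 140 | **36**, 51, 0; 129 | 0, 15, 36; 107 ★ | 39, 0, 51; 130 |
| step 3 | 54, 9, 0; 101 ★ | 66, 51, 0; 129 | 0, 45, 66; 137 | 45, 0, 51; 130 |
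| step 4 | 54, 141, 0; 101 | 66, 141, 0; 129 | 0, 135, 66; 137 | 135, 0, 141; 220 |

For example, consider the last collision. Coordinates $b$, $c$ and $4,\dots,n$ of $x'$ have orders $\min(63,45)$, exactly $36$, and $\min(140,137)$. Rescaling gives $9$, $0$ and $101$. Coordinate $a$ then has order $\min(45+9,66)=54$.

Columns $5,\dots,n$ do not affect the tables. By (8), their nonleading coordinates keep order $100$ during steps 1 to 4. Their own updates raise this to $300$. A projection against such an updated column $l$ gives coordinate $l$ order $300$ and changes the other coordinates by $O(\delta^{300})$.

The final leading indices are $c,c,a,b$. The claim follows because $54$, $101$ and $129$ exceed $1.005$ times $20$, $100$ and $128$ respectively.

*Conclusion.* Fix a small $\delta_0$ and put $\delta_{m+1}=\delta_m^{1.005}$. By Lemma 2.1 and continuity, $X_1$ has property $H(\delta_0;1,2,3)$ for a nonempty open set of $X_0$. Apply the claim repeatedly with $\delta_0,\delta_1,\dots$. The rotations do not depend on $X_0$, and all of them fix $q=e_4$. Hence $X_k^\top q\to0$ and all residuals tend to zero.

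The $Q_k$ converge to an orthogonal $Q_\infty$, with $\|Q_k-Q_\infty\|=O(\delta_{\lfloor k/2\rfloor})$. Multiplying every $Q_k$ and $X_k$ on the left by $Q_\infty^\top$ makes the limit of the $A_k$ equal to $A$. Since $1.002^2<1.005$, inequality (6) holds when $\delta_0$ is small enough. □

When a pair of columns is left uncompared, no variation of $A$ is needed.

**Theorem 2.2** *Let $A=A^\top$ have distinct eigenvalues and let $n\ge4$. Suppose that $j\notin S_i$ and $i\notin S_j$ for some $i<j$. Then, from a nonempty open set of orthogonal $X_0$, Algorithm 2.1 converges at least cubically to a matrix of eigenvectors whose columns $i$ and $j$ coincide. This applies to Algorithm N and to every fixed pattern with fewer than $n(n-1)/2$ projections per sweep.*

PROOF. Let $X_*$ be a matrix of eigenvectors in which only columns $i$ and $j$ coincide. Near $X_*$, every projection involves two nearly orthogonal columns, so the error of its result is at most a constant times the sum of their errors. Start a sweep with errors $O(\delta)$. Each column has error $O(\delta^3)$ after its own update, and is afterwards projected only against columns with error $O(\delta^3)$. Thus $X_*$ attracts a neighbourhood at least cubically.

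It remains to reach such a neighbourhood. Since $n\ge4$, we can choose eigenvalues $\lambda_1<\lambda_2<\lambda_3$ with $2\lambda_2\ne\lambda_1+\lambda_3$. Call their eigenvectors $e_1,e_2,e_3$. In the plane $\Pi$ of $e_1$ and $e_3$, choose $b$ with $\rho(b)=\lambda_2$. Its slope is not $\pm1$.

Pick $l\notin\{i,j\}$. If $l<i$ and $i\in S_l$, choose a unit vector $w\in\Pi$ with $\widehat r(w)\perp b$. Otherwise choose it with $w\perp b$. In both cases the slope of $w$ is not $\pm1$. Let $w'\in\Pi$ be a unit vector orthogonal to $w$, and set

$$x^{(l)}=w,\qquad x^{(i)}=\cos\beta\,w'+\sin\beta\,e_2,\qquad x^{(j)}=\cos\beta\,e_2-\sin\beta\,w'.$$

Fill the other columns with the remaining eigenvectors, and let $\beta>0$ be small.

When its turn comes, column $i$ is a combination of $b$ and $e_2$ with nonzero $e_2$ component. It is therefore mapped to $e_2$. After step $i$, column $j$ is $e_2+O(\beta)$ and column $l$ is $w$ or $\widehat r(w)$.

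If column $j$ were exactly $e_2$ at this point, all later projections would be trivial and column $l$ would converge to $e_1$ or $e_3$. The limit would be a matrix $X_*$ as above. By continuity of finitely many steps, the same limit is reached for small $\beta>0$, and then from all nearby $X_0$. □

## 3. SIGNAL PROCESSING EXAMPLE

Theorem 2.2 leaves room for a method which inspects its columns and projects only where this is useful. We now bound what such a method can save. Consider the covariance matrix of one signal in white noise,

$$A=\sigma^2I+ff^\top,\qquad\|f\|=1. \tag{9}$$

Write column $j$ as $a_j+z_jf$, where $a_j\perp f$ is a unit vector. The RQI fixes $a_j$ and maps $z_j$ to $-z_j^3$. We use this formula also when $z_j=0$.

A *run* is a finite sequence of the steps (a), (b) of Algorithm 2.1, with the index $i$ and the set $S_i$ chosen freely at each step. The choices may use complete knowledge of $A$ and of the columns. Only projections are counted.

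**Theorem 3.1** *There are absolute constants $c,h_0>0$ with the following property. Let $A$ be given by (9), and let $X_0$ be orthogonal with $h=\max_j|z_j|\le h_0$. Then every run with at most $c\,h^{-4}$ projections keeps $|z_j|\le2h$ for all $j$.*

For $X_0=I$ and $f=n^{-1/2}(1,\dots,1)^\top$ we have $h^{-4}=(n-1)^2$. For large $n$, every column is thus still nearly orthogonal to the signal after $c(n-1)^2$ projections.

This order is sharp. Repeated RQI steps bring the first $n-1$ columns arbitrarily close to a basis of $f^\perp$. A Gram–Schmidt pass with $n(n-1)/2$ projections then brings the last column arbitrarily close to $f$.

PROOF. We dominate the Gram matrix of the $a_j$ by a matrix with nonpositive off-diagonal entries, and show that its spectrum can change only slowly. All implied constants are absolute.

*The majorant.* Let $Z$ be the largest $|z_j|$ seen so far. When column $j$ is projected against column $i$, the latter has just been updated, so $|z_i|\le Z^3$. With $\gamma=a_i^\top a_j$ and $\kappa=(\gamma+z_iz_j)/(1+z_i^2)$, the result is

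$$a_j'=\frac{a_j-\kappa a_i}{\nu},\qquad z_j'=\frac{z_j-\kappa z_i}{\nu},\qquad \nu^2=1-\gamma^2+(\kappa-\gamma)^2. \tag{10}$$

Moreover $a_i^\top a_j'=-z_iz_j'$.

We maintain a symmetric $B$ with unit diagonal and $-B_{jk}\ge|a_j^\top a_k|$ for $j\ne k$. Initially $a_j^\top a_k=-z_jz_k$, and we set $B_{jk}=-|z_jz_k|$. RQI updates leave $B$ unchanged. At a projection we do the following.

1. Lower $B_{ij}=B_{ji}$ by $16h^4$, and call the new value $-g$.
2. Add $g$ times row and column $i$ to row and column $j$. Then divide row and column $j$ by $\sqrt{1-g^2}$.
3. Lower $B_{ij}=B_{ji}$, which is now zero, by $16h^4$.

As long as $Z\le2h$ and $g\le1/2$, we have $|\gamma|,|\kappa|\le g$ and $\nu^2\ge1-g^2$. By (10), the domination is preserved, and

$$\Delta\log Z\le4h^2g+g^2. \tag{11}$$

*The potential.* Let $-\eta\le\mu_2\le\dots\le\mu_n$ be the eigenvalues of $B$. By the Perron–Frobenius theorem, $-\eta$ has a nonnegative unit eigenvector $\pi$. Put

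$$p=\max_k\pi_k,\qquad D=\sum_{k\ge2}(\mu_k-1-\log\mu_k)\ge0.$$

Initially $\sum_jz_j^2/(1+z_j^2)=1$, so $B$ annihilates the vector with entries $|z_j|/(1+z_j^2)$. Interlacing with $\operatorname{diag}(1+z_j^2)$ gives $1\le\mu_k\le1+h^2$, and the trace gives $\sum_{k\ge2}(\mu_k-1)=1$. Hence initially $\eta=0$, $p\le h\sqrt{1+h^2}$ and $D\le h^2/2$.

We make our estimates in the region

$$D\le\tfrac1{30},\qquad p\le2h,\qquad0\le\eta\le h^2,\qquad Z\le2h. \tag{12}$$

There $3/4\le\mu_k\le4/3$. So $-\eta$ is simple, and the pseudoinverse $K=(B+\eta I)^+$ has spectral norm at most $4/3$. The spectral decomposition of $B-I$ gives $g\le(1+\eta)p^2+1/3\le1/2$ when $h_0$ is small.

Perform operations 1 and 3 continuously, with $\dot B=-(e_ie_j^\top+e_je_i^\top)$. Then

$$\dot\eta=2\pi_i\pi_j,\qquad\dot\pi=K(\pi_je_i+\pi_ie_j),\qquad|\dot D|\le2\max_{k\ge2}|1-\mu_k^{-1}|.$$

These operations do not decrease $\eta$, and they change $D$, $\log p$ and $\eta/h^2$ by $O(h^4)$.

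Perform operation 2 by the flow $\dot B=M^\top B+BM$. First use $M=e_ie_j^\top$ for time $g$, and then $M=e_je_j^\top$ for time $-\frac12\log(1-g^2)\le g^2$. The off-diagonal entries stay nonpositive. Put $m=\pi^\top M\pi\in[0,p^2]$. Differentiating the eigenvalue equations gives

$$\dot\eta=2\eta m,\qquad\dot\pi=m\pi-M\pi+\eta K(M+M^\top)\pi,$$
$$\dot D=(\operatorname{tr}\dot B-2\operatorname{tr}M)+2(1+\eta)m.$$

Since $M\pi\ge0$, both $\log p$ and $\eta/h^2$ increase by at most $O(h^2g)$. The first bracket in $\dot D$ equals $2(s-g)\le0$ at time $s$ of the first phase, and $2(B_{jj}-1)\le0$ in the second. Thus $D$ never rises by more than $O(h^2g)$ during the operation, and its total change is at most $-g^2+O(h^2g)$.

*Induction.* We show that after each projection

$$D\le\tfrac1{60},\qquad p\le\tfrac32h,\qquad\eta\le\tfrac12h^2,\qquad Z\le\tfrac32h. \tag{13}$$

For small $h_0$ this holds initially. The estimates above, with (11) and continuity, show that a projection starting in (13) stays in (12) throughout.

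Sum the estimates over the first $T\le c\,h^{-4}$ projections, and let $V=\sum g^2$. By the Cauchy–Schwarz inequality, $h^2\sum g\le\sqrt{cV}$. Therefore

$$0\le D\le\tfrac12h^2-V+O\big(\sqrt{cV}+c\big).$$

It follows that $V=O(h^2+c)$. Hence $D$, $\log(p/h)$, $\eta/h^2$ and $\log(Z/h)$ are all at most $O(h^2+c)$. For small $c$ and $h_0$ this gives (13) again. □

## 4. DISCUSSION

The projections of [1] give fast local convergence, but they do not give the protection of full orthogonalisation. For every simple spectrum with $n\ge5$, Algorithm F can lose an eigenvector permanently along a rapidly convergent sequence of matrices, and the residuals do not reveal the loss. Any fixed pattern which omits a pair can lose one without any variation of the matrix. For the example of Section 3, which has a multiple eigenvalue, adaptivity saves at most a constant factor over Gram–Schmidt.

The sequence in Theorem 2.1 is specially constructed, and our open sets may be small. The results are therefore consistent with the simulations of [1]. We have not decided whether Algorithm F, run without a stopping rule on a constant matrix, converges from almost every orthogonal initial matrix. Theorem 2.1 shows that such a result could not survive perturbations as small as (6).
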